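# Near-Optimal Best Policy Identification in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a generative model are needed to identify the optimal policy of a discounted Markov decision process with confidence $1-\delta$. The known instance-dependent lower bound, $T^\star\ln(1/\delta)$, is defined by a non-convex problem, and the upper bounds available for efficient algorithms can exceed it by a factor $S/(1-\gamma)^2$. For Gaussian rewards, we show that $T^\star$ is the value of a convex allocation problem from weighted collaborative bandits, up to a factor $1+\eta$ and an additive term that does not depend on the gaps. We then give a polynomial-time algorithm whose expected sample complexity is $(1+O(\eta))T^\star\ln(1/\delta)+O(\eta^{-2}T^\star\ln^3T^\star)$, up to terms of lower order in the inverse minimal gap. It works in phases, each of which solves a relaxation of the lower bound that does not involve the optimal policy.

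## 1 Introduction

Best policy identification is the basic pure exploration task of reinforcement learning: a learner queries a simulator until it can name the optimal action in every state. Its worst-case complexity is well understood (Azar et al., 2013). In this work we ask for its complexity on each given instance.

In our model there are $S$ states, $A\ge2$ actions and a discount factor $\gamma\in[0,1)$. We write $m=SA$ and $H=1/(1-\gamma)$. Sampling a pair $i=(s,a)$ returns a reward drawn from $\mathcal N(r_i,1)$ and an independent next state drawn from $P_i$. Both $P$ and $r$ are unknown. We denote by $\mathfrak M$ the class of Markov decision processes (MDPs) $M=(P,r)$ with $\|r\|_\infty\le1$ and a unique optimal policy $\pi^\star$. The difficulty of $M$ is usually described through the gaps and variances

$$\Delta_{(s,a)}:=V^\star(s)-Q^\star(s,a),\qquad \sigma_i^2:=1+\gamma^2\,\mathrm{Var}_{P_i}(V^\star),$$

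and through the smallest positive gap $\Delta_{\min}$.

Al Marjani and Proutiere (2021) proved that about $T^\star(M)\ln(1/\delta)$ samples are necessary, and showed that the problem defining $T^\star$ is not convex. They therefore designed their algorithm around an explicit upper bound on $T^\star$, which is at least of order

$$\sum_{j:\Delta_j>0}\frac{\sigma_j^2}{\Delta_j^2}+\frac{SH^2}{\Delta_{\min}^2}.\tag{1}$$

Their guarantee is asymptotic in $\delta$. This leaves two questions. Can $T^\star$ itself be evaluated and attained in polynomial time? Can it be attained at moderate confidence, without paying a factor that grows polynomially with the number of states?

Our answers come from the weighted collaborative bandit of Réda, Vakili and Kaufmann (2022), in which each agent compares arms through a weighted sum of the rewards of all agents. An MDP has the same structure. The agents are the states, and the weights are differences of occupancy measures. The new difficulty is that these weights are unknown and depend on the policy to be identified.

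**Related work.** The algorithm of Zanette et al. (2019) has a non-asymptotic guarantee, which is again at least of order (1) for exact identification under constant reward variance. Both this work and that of Al Marjani and Proutiere assume bounded rewards, and we compare with their formulas. Khamaru et al. (2021) give instance-optimal rates for estimating $Q^\star$ under uniform sampling. Zhu et al. (2024) use a central limit theorem to motivate a sampling rule based on ratios of squared gaps to variances. Our program (3) has the same form, and our contribution is to prove that it matches $T^\star$ and can be attained. Hu et al. (2026) study error exponents through a convex relaxation, and Ariu et al. (2025) treat the related non-convex problem of testing one given policy. For episodic MDPs, Wagenmaker and Jamieson (2022) obtain instance-dependent bounds by enumerating policies, and Kone and Jamieson (2026) give an efficient algorithm with asymptotic optimality guarantees.

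When $P$ is known, our task is a transductive linear bandit with $A^S$ candidates. A union bound then costs a factor $S\ln A$ (Fiez et al., 2019), which Katz-Samuels et al. (2020) replace by a Gaussian width. Our relaxation is a relative of that width and of the value of information used by Ryzhov and Powell (2012). With known transitions, a width-based analysis would give guarantees similar to ours up to logarithms, but unknown transitions fall outside that model. We also borrow the explore-then-verify structure of Karnin (2016), and the idea of correcting an approximate kernel through the rewards (Rakhsha et al., 2022).

**Contributions.** We answer both questions positively, up to additive terms of lower order.

- Theorem 1 shows that a convex program with $S(A-1)$ constraints determines $T^\star$ up to a factor $1+\eta$ and an additive $O(SAH^4/\eta^2)$.
- Theorem 2 gives a polynomial-time algorithm that attains $T^\star\ln(1/\delta)$ with leading constant $1+O(\eta)$, and whose overhead at fixed $\delta$ is polylogarithmic.

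To our knowledge, no efficient algorithm was known to come within a constant factor of $T^\star$ in this model, even for small gaps and $\delta\to0$. On some instances the improvement over (1) is a factor $SH^2$.

**Notation.** We write $u\circ v$ for the entrywise product and $\varepsilon$ for a vector of independent uniform signs. We write $j\notin\pi$ if $j=(s,a)$ with $a\neq\pi(s)$. The letter $C$ denotes universal constants that may change from line to line, and $0/0=0$.

## 2 Best Policy Identification

An algorithm chooses pairs adaptively, stops after $\tau$ samples and outputs a deterministic policy. It is *$\delta$-correct* if, for every $M\in\mathfrak M$, it stops almost surely and outputs $\pi^\star$ with probability at least $1-\delta$. Our goal is to make $\mathbb E[\tau]$ small on every instance.

Fix a kernel $P$ and a deterministic policy $\pi$. Let $x^\pi_s\in\mathbb R^m$ be the expected discounted number of visits to each pair when starting from $s$, and let $x^\pi:=\sum_sx^\pi_s$. For $j=(s,a)\notin\pi$, define the *weights*

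$$w_j^\pi:=e_j+\gamma\sum_{s'}P_j(s')\,x^\pi_{s'}-x^\pi_s .$$

We have $w_j^\pi(j)=1$, $\|w^\pi_j\|_1\le2H$ and $\|x^\pi\|_1=SH$. For any reward vector $\rho$, the product $\langle w^\pi_j,\rho\rangle$ is the advantage $Q^\pi(s,a)-V^\pi(s)$ in $(P,\rho)$. We use two standard facts.

- **(F1)** The policy $\pi$ is optimal in $(P,\rho)$ if and only if $\langle w_j^\pi,\rho\rangle\le0$ for all $j\notin\pi$. It is the unique optimal policy if and only if all these inequalities are strict.
- **(F2)** If $\pi'$ differs from $\pi$ only by playing $j$, then $x^{\pi'}-x^\pi=x^{\pi'}(j)\,w^\pi_j$ with $x^{\pi'}(j)\ge1$. This is the performance difference identity.

We write $w_j$ for the weights of $\pi^\star$ under the true kernel, so that $\Delta_j=-\langle w_j,r\rangle$. The following lemma turns a change of kernel into a change of rewards.

**Lemma 1.** *Let $\pi$ have value $V'$ in $(P',r')$, and let $P$ be any kernel. Then $\pi$ has the same value and action-value functions in $(P,\,r'+\gamma(P'-P)V')$. Hence its advantage at $j$ in $(P',r')$ equals*

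$$\big\langle w^\pi_j,\ r'+\gamma(P'-P)V'\big\rangle,\tag{2}$$

*where $w_j^\pi$ is computed under $P$.*

*Proof.* We have $r'+\gamma(P'-P)V'+\gamma PV'=r'+\gamma P'V'$. So $V'$ solves the Bellman equation of $\pi$ in both MDPs, with the same action values. ∎

## 3 Lower Bound

For $M'=(P',r')$, let $\mathrm{KL}_i(M,M'):=(r_i-r_i')^2/2+\mathrm{KL}(P_i\|P'_i)$. The *characteristic time* of $M$ is

$$T^\star:=\inf_{t\ge0}\Big\{\sum_it_i:\ \sum_it_i\,\mathrm{KL}_i(M,M')\ge1\ \text{ for all }M'\in\mathfrak M\text{ with }\pi^\star(M')\neq\pi^\star(M)\Big\}.$$

By the change-of-distribution inequality (Kaufmann et al., 2016, Lemma 1; Al Marjani and Proutiere, 2021), every $\delta$-correct algorithm satisfies $\mathbb E[\tau]\ge T^\star\ln\frac1{2.4\delta}$. We compare $T^\star$ with

$$\widetilde T:=\min_{t\ge0}\Big\{\sum_it_i:\ \forall j\notin\pi^\star,\ \sum_i\frac{w_j(i)^2\sigma_i^2}{t_i}\le\frac{\Delta_j^2}2\Big\},\tag{3}$$

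and we denote a minimizer by $\tilde t$. This is the oracle problem of Réda et al. (2022), with signed weights and unequal variances. Since $w_j(j)=1$, we have $\widetilde T\ge2/\Delta_{\min}^2$.

**Theorem 1.** *Let $\eta\in(0,1]$ and $\nu_0:=10^4H^4/\eta^2$. Every $M\in\mathfrak M$ satisfies*

$$T^\star\le(1+\eta)\widetilde T+m\nu_0 .$$

*If moreover $\|r\|_\infty\le1/2$, then*

$$\widetilde T\le(1+\eta)(T^\star+m\nu_0).$$

The proof is in Appendix A. The condition on $r$ keeps $M$ away from the boundary of $\mathfrak M$, so that alternatives can move rewards in both directions. For $S=1$, program (3) is the characteristic time of a Gaussian bandit (Garivier and Kaufmann, 2016).

**Computing the complexity term.** The weights are obtained by inverting one matrix, and (3) is convex. By the Cauchy–Schwarz inequality, constraint $j$ alone costs $2\|\sigma\circ w_j\|_1^2/\Delta_j^2$. So $\widetilde T$ lies between the maximum and the sum of these costs.

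As an illustration, let action 1 have reward $1/2$ in every state. Let all other rewards be $0$, except $r_{(s_1,2)}=1/2-\Delta$ with $\Delta\le1/2$. Whatever the kernel, $V^\star$ is constant, $\sigma_i=1$, and the gaps are the same.

- If all transitions are uniform, then $w_{(s,a)}=e_{(s,a)}-e_{(s,1)}$ and $\widetilde T\le8/\Delta^2+32m$. As $\Delta\to0$, expression (1) is too large by a factor of order $SH^2$.
- If actions 1 and 2 lead from $s_1$ to two other, distinct absorbing states, then $\|w_{(s_1,2)}\|_1=2H$ and $\widetilde T\ge8H^2/\Delta^2$.

Thus no function of the gaps, values and variances alone can describe $T^\star$.

**From lower bounds to algorithms.** A learner cannot solve (3) without knowing $\pi^\star$. Réda et al. face a similar obstacle, because the best arms appear in their lower bound. They pass to a relaxation in which the best arms no longer appear, and they solve it again in each phase using what has been learned. Their weights are known, so only the gaps need proxies. Here we need a relaxation that mentions neither the optimal policy nor its weights.

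**Definition 1.** Fix a kernel $\bar P$. For a reward vector $\rho$, let $J(\rho):=\max_\pi\langle x^\pi,\rho\rangle$ be the sum over states of the optimal values in $(\bar P,\rho)$. For noise levels $u\in\mathbb R_+^m$, let

$$\Psi_\rho(u):=\mathbb E\,J(\rho+u\circ\varepsilon)-J(\rho).$$

The function $\Psi_\rho$ is convex in $u$, and a stochastic subgradient is obtained by solving one known MDP. Requiring $\Psi_\rho(u)$ to be small is equivalent, up to a logarithm, to constraints of the form (3).

**Lemma 2.** *Let $(\bar P,\theta)$ have a unique optimal policy, with weights $\bar w_j$ and gaps $g_j$.*

1. *If $\|\bar w_j\circ u\|_2^2\le g_j^2/(2\ell)$ for all $j$, then $\Psi_\theta(u)\le2SHm\,e^{-\ell}\|u\|_\infty$.*
2. *For all $u$ and $j$, $\ \|\bar w_j\circ u\|_2\le2\sqrt2\,(g_j+\Psi_\theta(u))$.*

The proof is in Appendix C. With $\pi^\star$ denoting that optimal policy, it uses the function

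$$\Gamma(v):=\max_\pi\langle x^\pi-x^{\pi^\star},\theta+v\rangle .$$

This function is convex and satisfies $0\le\Gamma(v)\le2SH\|v\|_\infty$. Since $J(\theta+v)-\Gamma(v)$ is affine in $v$ and $\varepsilon$ is centered,

$$\Psi_{\theta+\xi}(u)=\mathbb E\,\Gamma(\xi+u\circ\varepsilon)-\Gamma(\xi)\quad\text{for all }\xi.\tag{4}$$

## 4 A Near-Optimal Algorithm For Best Policy Identification

Algorithm 1 runs independent trials, each based on a guess $N$ of the complexity. A trial first spends a small part of its budget uniformly, to obtain a kernel $\bar P$ and a value estimate $\bar V$. From then on, it works in the known kernel $\bar P$ and treats only the rewards as unknown.

For counts $n\in\mathbb N^m$, the routine $\mathrm{Sample}(n)$ draws $n_i$ fresh samples $(R,s')$ from each pair $i$. It returns the vector $\hat\theta$ of the averages of $R+\gamma\bar V(s')-\gamma\bar P_i\bar V$. We write $\bar w^\pi_j$ for weights under $\bar P$, and we set

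$$\bar\sigma_i^2:=1+\eta+\gamma^2\mathrm{Var}_{\bar P_i}(\bar V),\qquad\|w\|_t^2:=\sum_i\frac{w(i)^2\bar\sigma_i^2}{t_i}.$$

---

**Algorithm 1: Weighted Best Policy Identification (W-BPI)**

**Input:** $\delta\in(0,1)$ and $\eta\in(0,1/20]$. Let $N_1:=10^4mH^4/\eta^3$.

**For** $N=N_1,2N_1,4N_1,\dots$, set

$$\nu:=\frac{\eta N}m,\quad\beta:=\frac{10H^3}\nu,\quad\lambda:=6\ln N,\quad\Lambda:=\ln\frac1\delta+\lambda,\quad K:=\lceil2\log_2N\rceil .$$

1. **Surrogate.** Draw two batches of $\lceil\nu\Lambda\rceil$ samples from every pair. Let $\bar V$ be the optimal value of the empirical MDP of the first batch, with mean rewards clipped to $[-1,1]$. Let $\bar P$ be the empirical kernel of the second batch. Define
$$\mathcal U:=\Big\{u\in(0,1]^m:\sum_i\frac{\bar\sigma_i^2}{u_i^2}\le9\lambda N\Big\},\qquad n_i(u):=\Big\lceil\frac{400\lambda\bar\sigma_i^2}{\eta^2u_i^2}+\nu\lambda\Big\rceil .$$

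2. **Search.** Start from $u^0=(1,\dots,1)$. For $p=0,\dots,K-1$, draw $\hat\theta^p\gets\mathrm{Sample}(n(u^p))$. Then let $u^{p+1}$ minimize $\Psi_{\hat\theta^p}$ over $\mathcal U$, up to expected error $1/N$.

3. **Screen.** Call $\mathrm{Sample}(n(u^K))$ twice, obtaining $\hat\theta$ and $\hat\theta'$. Let $\pi$ be an optimal deterministic policy of $(\bar P,\hat\theta)$. For $j\notin\pi$, set
$$\hat g_j:=-\langle\bar w^\pi_j,\hat\theta'\rangle,\qquad\omega_j:=2\sqrt\lambda\,\|\bar w_j^\pi\|_{n(u^K)}+\beta .$$
If $\omega_j>3\eta\hat g_j$ for some $j$, go to the next trial.

4. **Certify.** Let $t$ minimize $\sum_it_i$ subject to $t_i\ge\nu$ for all $i$ and $\|\bar w^\pi_j\|_t^2\le\hat g_j^2/2$ for all $j\notin\pi$. Set
$$\Lambda':=\Big(\frac{1+\eta}{1-10\eta}\Big)^2\big(\sqrt\Lambda+\sqrt\lambda\big)^2,\qquad n_i:=\lceil\Lambda't_i\rceil,\qquad\hat\theta''\gets\mathrm{Sample}(n).$$
**Output** $\pi$ and stop if $-\langle\bar w_j^\pi,\hat\theta''\rangle>(1+\eta)\sqrt{2\Lambda}\,\|\bar w^\pi_j\|_n+\beta$ for all $j\notin\pi$.

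---

To analyze a trial, we introduce

$$\theta:=r+\gamma(P-\bar P)\bar V,\qquad\theta^\star:=r+\gamma(P-\bar P)V^\star,\qquad\varsigma_i^2:=1+\gamma^2\mathrm{Var}_{P_i}(\bar V).$$

The terms averaged by $\mathrm{Sample}$ have mean $\theta_i$ and variance $\varsigma_i^2$. By Lemma 1 and (F1), the MDP $(\bar P,\theta^\star)$ has *exactly* the same optimal policy and gaps as $M$. The difference $\theta-\theta^\star$ is a product of two estimation errors, so it is of order $1/\nu$. We abbreviate $\bar w_j:=\bar w_j^{\pi^\star}$. The next two lemmas are proved in Appendix C.

**Lemma 3.** *There is an event $\mathcal E$, determined by Step 1 and of probability at least $1-11me^{-\Lambda}$, on which:*

- *(a) $|\langle\bar w^\pi_j,\theta-\theta^\star\rangle|\le\beta$ for all $\pi$ and all $j\notin\pi$;*
- *(b) $\varsigma_i\le\bar\sigma_i\le(1+\eta)\sigma_i$ for all $i$;*
- *(c) $\|\bar w_j\|_{\tilde t+\nu}\le(1+\eta)(\Delta_j/\sqrt2+\beta)$ for all $j\notin\pi^\star$.*

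**Lemma 4.** *On $\mathcal E$, let $w$ and $n$ be fixed before a call $\hat\theta\gets\mathrm{Sample}(n)$, and suppose $n_i\ge\nu\ell$ for all $i$. Then, with conditional probability at least $1-2e^{-\ell}$,*

$$|\langle w,\hat\theta-\theta\rangle|\le(1+\eta)\sqrt{2\ell}\,\|w\|_n\le2\sqrt\ell\,\|w\|_n .$$

Call a trial *large* if $N\ge\widetilde T$ and $\beta\le\eta\Delta_{\min}$. In a large trial, on $\mathcal E$, Lemma 3(a) gives

$$g_j:=-\langle\bar w_j,\theta\rangle\in[0.95\Delta_j,\,1.05\Delta_j].$$

In particular, $\pi^\star$ is the unique optimal policy of $(\bar P,\theta)$.

The central step of the analysis shows that each search phase halves the true value of the relaxation in expectation, up to a term of order $1/N$. This holds whether or not the current estimate has the right optimal policy.

**Lemma 5.** *In a large trial, conditionally on any outcome of Step 1 in $\mathcal E$, we have $\mathbb E\,\Psi_\theta(u^K/2)\le3/N$.*

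*Proof.* We first exhibit a good point of $\mathcal U$. Let $u_i^\star:=\bar\sigma_i/\sqrt{8\lambda(\tilde t_i+\nu)}$. Then $u_i^\star\le1$ and

$$\sum_i\bar\sigma_i^2/(u_i^\star)^2=8\lambda(\widetilde T+\eta N)\le9\lambda N,$$

so $u^\star\in\mathcal U$. Lemma 3(c) gives $\|\bar w_j\|_{\tilde t+\nu}\le0.8\Delta_j\le g_j$, and hence $\|\bar w_j\circ2u^\star\|_2^2\le g_j^2/(2\lambda)$. By the first part of Lemma 2, $\Psi_\theta(2u^\star)\le4SHmN^{-6}\le1/N$.

Now fix a phase $p$ and let $\xi:=\hat\theta^p-\theta$. By convexity, for every $v$,

$$\Gamma(\xi+v)\le\tfrac12\Gamma(2\xi)+\tfrac12\Gamma(2v),\qquad\Gamma(v/2)\le\tfrac12\Gamma(\xi+v)+\tfrac12\Gamma(-\xi).$$

Also $\Gamma(-\xi)\le\frac12\Gamma(-2\xi)$, because $\Gamma(0)=0$. Taking $v=u\circ\varepsilon$ and using (4), we get for every $u$

$$\Psi_{\hat\theta^p}(u)+\Gamma(\xi)\le\tfrac12\Gamma(2\xi)+\tfrac12\Psi_\theta(2u),$$

$$\Psi_\theta(u/2)\le\tfrac12\big[\Psi_{\hat\theta^p}(u)+\Gamma(\xi)\big]+\tfrac14\Gamma(-2\xi).$$

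Apply the second inequality at $u^{p+1}$, then the near-optimality of $u^{p+1}$, then the first inequality at $u^\star$. This gives

$$\mathbb E\,\Psi_\theta(u^{p+1}/2)\le\tfrac14\mathbb E\,\Gamma(2\xi)+\tfrac14\mathbb E\,\Gamma(-2\xi)+\frac3{4N}.$$

By symmetrization (Lemma 6 in Appendix C), $\mathbb E\,\Gamma(\pm2\xi)\le\mathbb E\,\Psi_\theta(u^p/2)+1/N$. Therefore

$$\mathbb E\,\Psi_\theta(u^{p+1}/2)\le\tfrac12\,\mathbb E\,\Psi_\theta(u^p/2)+\frac5{4N}.$$

Finally, $\Psi_\theta(u^0/2)\le SH\le N/2$ and $2^{-K}\le N^{-2}$, which gives the claim. ∎

We can now state the main result.

**Theorem 2.** *W-BPI is $\delta$-correct. For every $M\in\mathfrak M$,*

$$\mathbb E[\tau]\le\big[(1+C\eta)\widetilde T+C\eta B\big]\ln\frac1\delta+\frac C{\eta^2}(\widetilde T+B)\ln^3(\widetilde T+B),$$

*where*

$$B:=\min\Big\{\frac{SAH^3}{\eta^3}\Big(H+\frac1{\Delta_{\min}}\Big),\ \frac{(SAH^3)^2}{\eta^6}\Big\}.$$

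*If $\|r\|_\infty\le1/2$, the same bound holds with $T^\star$ in place of $\widetilde T$.*

**Proof sketch.** The full proof is in Appendix B. Step 4 is a valid test for any candidate, which gives correctness. In a large trial, Lemmas 5 and 2 show that $u^K$ satisfies the constraints of $\pi^\star$ up to a constant, so Step 3 finds $\pi^\star$ and is passed. In any trial, passing Step 3 means, with high probability, that all gaps are known up to a factor $1\pm3\eta$. Step 4 then uses a nearly optimal allocation and succeeds. So the expensive test is essentially run only once.

**Discussion.** The term $B$ grows at most like $1/\Delta_{\min}$, whereas $\widetilde T\ge2/\Delta_{\min}^2$. As soon as $T^\star\ge(SAH^3)^2/\eta^6$, the bound for $\|r\|_\infty\le1/2$ becomes

$$\mathbb E[\tau]\le(1+C\eta)\,T^\star\ln(1/\delta)+C\eta^{-2}\,T^\star\ln^3T^\star .$$

Some overhead at fixed $\delta$ is unavoidable even for $S=1$ (Jamieson et al., 2014). Finding a candidate by uniform sampling, with the minimax guarantee, would instead give an overhead of order $SAH^3/\Delta_{\min}^2$. For constant $\eta$, our additive term $B$ is already dominated by (1) when $\Delta_{\min}\le1/(AH)$.

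**On the computational cost.** The set $\mathcal U$ is convex and compact, with diameter at most $\sqrt m$. If $\pi$ is optimal for $\hat\theta^p+u\circ\varepsilon$, then $\varepsilon\circ x^\pi$ is a stochastic subgradient of $\Psi_{\hat\theta^p}$ at $u$, and its norm is at most $SH$. Averaged projected stochastic subgradient descent therefore reaches expected error $1/N$ in $O(m(SHN)^2)$ iterations (Nemirovski et al., 2009), and it uses no samples. All other operations are linear or convex programs of polynomial size, which we treat as solved exactly. A trial draws at least $N$ samples, so the running time is polynomial in $S$, $A$ and $\tau$.

## 5 Conclusion

Up to a factor $1+\eta$ and lower-order terms, the characteristic time of a discounted MDP is that of a weighted collaborative bandit, and it can be attained in polynomial time with polylogarithmic overhead. The main tool is a relaxation of the lower bound that can be optimized before the optimal policy is known.

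Two limitations remain. We have not shown that the term $B$ is necessary, and Theorem 2 need not be tight when it dominates, that is, for large gaps. Our proofs also use the reward noise through the bound $\sigma_i\ge1$, so they do not cover noiseless rewards.

## Appendix A. Proof of the Lower Bound (Theorem 1)

We recall some facts from Boucheron et al. (2013, Chapters 2 and 4). A variable $Z$ is *$(v,c)$-sub-gamma* if

$$\ln\mathbb Ee^{z(Z-\mathbb EZ)}\le\frac{vz^2}{2(1-c|z|)}\quad\text{for }|z|<1/c .$$

In that case $\mathbb P(|Z-\mathbb EZ|>\sqrt{2v\ell}+c\ell)\le2e^{-\ell}$. Moreover, any law $Q$ with $\mathrm{KL}(Q\|\mathbb P)=k$ satisfies $|\mathbb E_QZ-\mathbb EZ|\le\sqrt{2vk}+ck$. If $\|V\|_\infty\le H$, then $R+\gamma V(s')$ is sub-gamma with $v$ equal to its variance and $c=2H/3$.

For $M'=(P',r')$, let $V'$ be the value of $\pi^\star$ in $M'$, and let $d:=r'-r+\gamma(P'-P)V'$. By (2), the advantage of $\pi^\star$ at $j$ in $M'$ is

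$$-\Delta_j+\langle w_j,d\rangle.\tag{5}$$

The Bellman equations also give

$$\|V'-V^\star\|_\infty\le H\,\|r'-r+\gamma(P'-P)V^\star\|_\infty.\tag{6}$$

Throughout this appendix, $H^2/\sqrt{\nu_0}=\eta/100$.

### A.1 Bounding $\widetilde T$ by $T^\star$

Take any allocation feasible for $T^\star$ and add $\nu_0$ to each coordinate. The resulting allocation $t$ is still feasible. Fix $j\notin\pi^\star$ and set

$$v:=\sum_i\frac{w_j(i)^2\sigma_i^2}{t_i},\qquad\kappa:=0.03\eta,\qquad a_i:=(1-\kappa)\sqrt{\frac2v}\,\frac{w_j(i)}{t_i}.$$

Since $v\ge w_j(i)^2\sigma_i^2/t_i$, we have $|a_i|\sigma_i\le\sqrt{2/\nu_0}$. Define $M'$ by

$$r'_i:=r_i+a_i,\qquad P_i'(s'):=P_i(s')\,(1+z_i(s')),\qquad z_i(s'):=a_i\gamma\,(V^\star(s')-P_iV^\star).$$

The function $z_i$ is centered under $P_i$, and $|z_i|\le2H\sqrt{2/\nu_0}\le\kappa$. So $P'$ is a kernel, and $\|r'\|_\infty<1$. Using $-\ln(1+z)\le-z+z^2/(2(1-\kappa))$ for $|z|\le\kappa$, we obtain

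$$\sum_it_i\,\mathrm{KL}_i(M,M')\le\sum_i\frac{t_ia_i^2\sigma_i^2}{2(1-\kappa)}=1-\kappa<1 .$$

By construction, $r_i'-r_i+\gamma(P'_i-P_i)V^\star=a_i\sigma_i^2$. Since $\sigma_i\le\sqrt2H$, inequality (6) yields $\|V'-V^\star\|_\infty\le2H^2/\sqrt{\nu_0}\le\kappa$. Hence

$$d_i=a_i\big(\sigma_i^2+\gamma^2\mathrm{Cov}_{P_i}(V^\star,V'-V^\star)\big),$$

and the covariance term is at most $\kappa\sigma_i\le\kappa\sigma_i^2$ in absolute value. As $w_j(i)a_i\ge0$ for all $i$, it follows that $\langle w_j,d\rangle\ge(1-\kappa)^2\sqrt{2v}$.

Suppose that this quantity exceeds $\Delta_j$. By (5), $\pi^\star$ is then not optimal in $M'$. An arbitrarily small perturbation of $r'$ makes the optimal policy of $M'$ unique and preserves all strict inequalities. This contradicts the feasibility of $t$.

Therefore $v\le(1-\kappa)^{-4}\Delta_j^2/2\le(1+\eta)\Delta_j^2/2$ for every $j$. So $(1+\eta)t$ is feasible for (3), which proves the second inequality of the theorem.

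### A.2 Bounding $T^\star$ by $\widetilde T$

Let $t:=(1+\eta)\tilde t+\nu_0$. Let $M'\in\mathfrak M$ satisfy $\sum_it_ik_i<1$, where $k_i:=\mathrm{KL}_i(M,M')$. We show that $\pi^\star$ is optimal in $M'$.

Since $k_i<1/\nu_0$, Pinsker's inequality shows that $|r_i'-r_i|$ and $\|P'_i-P_i\|_1$ are at most $\sqrt{2/\nu_0}$. By (6), $\|V'-V^\star\|_\infty\le0.03\eta$. In addition,

$$\mathrm{Var}_{P_i'}(V^\star)\le\mathbb E_{P_i'}(V^\star-P_iV^\star)^2\le\mathrm{Var}_{P_i}(V^\star)+0.03\eta .$$

Together these give $(1+\gamma^2\mathrm{Var}_{P_i'}(V'))^{1/2}\le\sigma_i+0.05\eta$. We apply the sub-gamma transportation bound to $R+\gamma V'(s')$, with $M'$ as the reference law:

$$|d_i|\le(\sigma_i+0.05\eta)\sqrt{2k_i}+\tfrac23Hk_i\le(1+0.06\eta)\,\sigma_i\sqrt{2k_i}.$$

By the Cauchy–Schwarz inequality,

$$|\langle w_j,d\rangle|\le(1+0.06\eta)\Big(\sum_i\frac{w_j(i)^2\sigma_i^2}{t_i}\Big)^{1/2}\Big(2\sum_it_ik_i\Big)^{1/2}<\frac{1+0.06\eta}{\sqrt{1+\eta}}\,\Delta_j\le\Delta_j .$$

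By (5) and (F1), $\pi^\star$ is optimal in $M'$. Hence $t$ is feasible for $T^\star$. ∎

## Appendix B. Proof of Theorem 2

In every trial, $mH^4/\eta^3\le N/10^4$, $e^{-\lambda}=N^{-6}$ and $e^{-\Lambda}=\delta N^{-6}$.

**Correctness.** Suppose that $\mathcal E$ holds and that Step 4 is run with $\pi\ne\pi^\star$. Then $\pi$ is not optimal in $(\bar P,\theta^\star)$, so some $j\notin\pi$ has $\langle\bar w_j^\pi,\theta^\star\rangle>0$. This $j$ is determined before $\hat\theta''$ is drawn. By Lemma 3(a), acceptance implies

$$|\langle\bar w^\pi_j,\hat\theta''-\theta\rangle|>(1+\eta)\sqrt{2\Lambda}\,\|\bar w_j^\pi\|_n .$$

Since $n_i\ge\nu\Lambda$, Lemma 4 bounds the probability of this event by $2e^{-\Lambda}$. A trial thus outputs a wrong policy with probability at most $13me^{-\Lambda}\le\delta/N$. The sum over all trials is at most $\delta$. Almost sure termination follows from the bound on $\mathbb E[\tau]$ below.

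**Regular trials.** Call a trial *regular* if $\mathcal E$ holds and, in Step 3,

$$|\hat g_j+\langle\bar w_j^\pi,\theta^\star\rangle|\le\omega_j\quad\text{for all }j\notin\pi .$$

Given the past, $\hat\theta'$ is independent of $\pi$. So Lemmas 3(a) and 4 show that a trial is irregular with probability at most $13mN^{-6}$.

Consider a regular trial, large or not, that passes Step 3. Then $0<\omega_j\le3\eta\hat g_j$ for all $j$, so all advantages of $\pi$ in $(\bar P,\theta^\star)$ are negative. Hence

$$\pi=\pi^\star,\qquad|\hat g_j-\Delta_j|\le3\eta\hat g_j,\qquad\beta\le3\eta\hat g_j.\tag{7}$$

This has two consequences.

*Step 4 is nearly optimal.* By Lemma 3(c) and (7), $\|\bar w_j\|_{\tilde t+\nu}\le(1+\eta)(1+8\eta)\hat g_j/\sqrt2$. So $(1+\eta)^2(1+8\eta)^2(\tilde t+\nu)$ is feasible in Step 4, and

$$\sum_it_i\le(1+C\eta)(\widetilde T+\eta N).$$

From $(\sqrt\Lambda+\sqrt\lambda)^2\le(1+\eta)\Lambda+(1+1/\eta)\lambda$, we also get

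$$\Lambda'\le(1+C\eta)\ln(1/\delta)+C\lambda/\eta .$$

*Step 4 accepts with probability at least $1-2mN^{-6}\ge1-\eta$.* We have $\sqrt2\,\|\bar w_j\|_n\le\hat g_j/\sqrt{\Lambda'}$. By Lemma 3(a) and Lemma 4 with $\ell=\lambda$, the following holds for all $j$ with the stated probability:

$$-\langle\bar w_j,\hat\theta''\rangle-(1+\eta)\sqrt{2\Lambda}\,\|\bar w_j\|_n-\beta\ \ge\ \Delta_j-2\beta-(1+\eta)\frac{\sqrt\Lambda+\sqrt\lambda}{\sqrt{\Lambda'}}\,\hat g_j .$$

By (7), the right-hand side is at least $(1-9\eta)\hat g_j-(1-10\eta)\hat g_j>0$.

It follows that the expected number of regular trials that reach Step 4 is at most $1/(1-\eta)$.

**Large trials stop.** In a large trial, $\Delta_{\min}\ge\sqrt{2/N}$. On $\mathcal E$, Lemma 5 and Markov's inequality give $\Psi_\theta(u^K/2)\le N^{-1/2}$, except with probability $3/\sqrt N$. In that case the second part of Lemma 2 yields

$$\|\bar w_j\circ u^K\|_2\le4\sqrt2\,\big(1.05\Delta_j+\Delta_j/\sqrt2\big)\le10\Delta_j .$$

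By the definition of $n(u)$, this implies $2\sqrt\lambda\,\|\bar w_j\|_{n(u^K)}\le\eta\Delta_j$.

Now apply Lemmas 3(a) and 4 to both calls of Step 3, with the vectors $\bar w_j$. Except with probability $4mN^{-6}$, both $-\langle\bar w_j,\hat\theta\rangle$ and $-\langle\bar w_j,\hat\theta'\rangle$ are at least $(1-2\eta)\Delta_j$ for all $j\notin\pi^\star$. The first bound gives $\pi=\pi^\star$. The second gives $\omega_j\le2\eta\Delta_j\le3\eta\hat g_j$, so Step 3 is passed.

Adding the probabilities that the trial is irregular or that Step 4 rejects, a large trial fails to stop with probability at most $1/8$.

**Summing the costs.** Let $\bar N$ be the first large value of $N$, and let $B_1$ be the first term in the minimum that defines $B$. Then $\bar N\le C(\widetilde T+B_1)$. Trials are independent, so the trial $2^q\bar N$ is reached with probability at most $8^{-q}$.

For $u\in\mathcal U$ we have $\sum_in_i(u)\le C\lambda^2N/\eta^2$. So Steps 1 to 3 use at most

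$$c(N):=C\eta N\ln(1/\delta)+C\eta^{-2}N\ln^3N$$

samples. Their expected total over all trials is at most $C\,c(\bar N)$.

In a regular trial, Step 4 uses at most $m+\Lambda'\sum_it_i$ samples. Since $\widetilde T\ln N\le\bar N\ln\bar N+N\ln N$, this is at most

$$(1+C\eta)\widetilde T\ln(1/\delta)+C\eta^{-1}\bar N\ln\bar N+C\,c(N).$$

The first two terms are paid at most $1/(1-\eta)$ times in expectation. The last term is summed over trials as before.

In an irregular trial that passes Step 3, the allocation $n(u^K)$ is feasible in Step 4. That step therefore uses at most $C\lambda^2N^2\Lambda'$ samples. Multiplying by $13mN^{-6}$ and summing over $N$ gives at most $C(1+\ln(1/\delta))$.

Adding the three contributions proves the bound with $B_1$ in place of $B$. Since $1/\Delta_{\min}\le\sqrt{\widetilde T}$, the inequality $ab\le a^2+b^2$ gives

$$B_1\le\widetilde T+2(SAH^3)^2/\eta^6,$$

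which proves the bound with $B$. Finally, if $\|r\|_\infty\le1/2$, Theorem 1 gives $\widetilde T\le(1+\eta)T^\star+C\eta B$. ∎

## Appendix C. Supplementary Lemmas and Proofs

### C.1 Lower Bound

**Proof of Lemma 2.** By (4), $\Psi_\theta(u)=\mathbb E\,\Gamma(u\circ\varepsilon)$.

For the first part, (F1) shows that $\Gamma(v)=0$ whenever $\langle\bar w_j,v\rangle\le g_j$ for all $j$. For $v=u\circ\varepsilon$, Hoeffding's inequality shows that this condition fails with probability at most $me^{-\ell}$. On that event, we use $\Gamma(v)\le2SH\|u\|_\infty$.

For the second part, (F2) and $\Gamma\ge0$ give

$$\Gamma(v)\ge(\langle\bar w_j,v\rangle-g_j)_+\ge\langle\bar w_j,v\rangle_+-g_j .$$

Khinchin's inequality states that $\mathbb E|\langle a,\varepsilon\rangle|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). By symmetry, $\mathbb E\langle a,\varepsilon\rangle_+\ge\|a\|_2/(2\sqrt2)$. Taking $a=\bar w_j\circ u$ concludes the proof. ∎

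### C.2 A Near-Optimal Algorithm For Best Policy Identification

In every trial, $\|\bar V\|_\infty\le H$ and $H^2/\sqrt\nu\le\eta/100$.

**Proof of Lemma 3.** For a function $f$ fixed before a batch is drawn, Hoeffding's inequality bounds the error of its empirical mean at a given pair by $\|f\|_\infty\sqrt{2/\nu}$, except with probability $2e^{-\Lambda}$. We apply this to $V^\star$ in the first batch, and to $\bar V-V^\star$, $\bar V$ and $\bar V^2$ in the second. The Gaussian tail bound gives error at most $\sqrt{2/\nu}$ for each mean reward in the first batch, with the same failure probability.

Let $X$ be the matrix whose rows are the vectors $x_s^{\pi^\star}$ under $P$. Each row has Euclidean norm at most $H$. For a batch of size $n$, the variable $\|(\bar P_i-P_i)X\|_2$ has mean at most $H/\sqrt n$ and bounded differences $2H/n$. By McDiarmid's inequality, it is at most $3H/\sqrt\nu$, except with probability $e^{-\Lambda}$.

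Let $\mathcal E$ be the intersection of all these events over all pairs. Its probability is at least $1-11me^{-\Lambda}$. On $\mathcal E$, the contraction property of the empirical Bellman operator gives

$$\|\bar V-V^\star\|_\infty\le H(1+H)\sqrt{2/\nu}\le3H^2/\sqrt\nu\le0.03\eta .$$

(a) We have $\|\theta-\theta^\star\|_\infty\le\|\bar V-V^\star\|_\infty\sqrt{2/\nu}\le5H^2/\nu$. The claim follows from $\|\bar w_j^\pi\|_1\le2H$.

(b) The bounds for $\bar V$ and $\bar V^2$ give

$$|\mathrm{Var}_{\bar P_i}(\bar V)-\mathrm{Var}_{P_i}(\bar V)|\le3H^2\sqrt{2/\nu}\le\eta/20 .$$

So $\varsigma_i^2\le\bar\sigma_i^2\le\varsigma_i^2+1.05\eta$. Also $\varsigma_i\le\sigma_i+\|\bar V-V^\star\|_\infty$. Since $\varsigma_i\ge1$ and $\sigma_i\ge1$, we obtain $\bar\sigma_i\le\sigma_i+\eta\le(1+\eta)\sigma_i$.

(c) For any reward vector $\rho$, the value of $\pi^\star$ in $(P,\rho)$ is $X\rho$. So (2) gives $\langle w_j,\rho\rangle=\langle\bar w_j,\rho+\gamma(P-\bar P)X\rho\rangle$. As $\rho$ is arbitrary,

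$$w_j-\bar w_j=\gamma\sum_i\bar w_j(i)\,(P_i-\bar P_i)X,\qquad\text{and so}\qquad\|w_j-\bar w_j\|_2\le\frac{6H^2}{\sqrt\nu}.$$

The triangle inequality, part (b), the feasibility of $\tilde t$ and $\sigma_i\le\sqrt2H$ then give

$$\|\bar w_j\|_{\tilde t+\nu}\le(1+\eta)\Big(\frac{\Delta_j}{\sqrt2}+\frac{\sqrt2H}{\sqrt\nu}\cdot\frac{6H^2}{\sqrt\nu}\Big)\le(1+\eta)\Big(\frac{\Delta_j}{\sqrt2}+\beta\Big).\qquad∎$$

**Proof of Lemma 4.** The variable $\langle w,\hat\theta-\theta\rangle$ is a weighted sum of independent centered sub-gamma variables. By Lemma 3(b), it is $(\|w\|_n^2,c)$-sub-gamma with

$$c=\frac{2H}3\max_i\frac{|w(i)|}{n_i}\le\frac{2H}3\cdot\frac{\|w\|_n}{\sqrt{\nu\ell}} .$$

Hence $c\ell\le\eta\sqrt{2\ell}\,\|w\|_n$, and the tail bound recalled in Appendix A applies. ∎

**Lemma 6.** *In a large trial, on $\mathcal E$, fix $u\in\mathcal U$ and let $\xi:=\mathrm{Sample}(n(u))-\theta$. Then*

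$$\mathbb E\,\Gamma(\pm2\xi)\le\Psi_\theta(u/2)+1/N .$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and let $\zeta:=2(\xi-\xi')$. The coordinates of $\zeta$ are independent and symmetric. By Jensen's inequality,

$$\mathbb E\,\Gamma(\pm2\xi)\le\mathbb E\,\Gamma(\zeta)=\mathbb E\,\Psi_\theta(|\zeta|),$$

where $|\zeta|$ is taken entrywise. The map $u\mapsto\mathbb E\,\Gamma(u\circ\varepsilon)$ is even and convex in each coordinate, so it is nondecreasing on $\mathbb R_+^m$. Letting $F$ be the event that $|\zeta_i|>u_i/2$ for some $i$, we get

$$\mathbb E\,\Psi_\theta(|\zeta|)\le\Psi_\theta(u/2)+2SH\,\mathbb E\big[\|\zeta\|_2\mathbf 1_F\big].$$

By Lemma 4 with $w=e_i$, we have $|\xi_i|\le2\bar\sigma_i\sqrt{\lambda/n_i(u)}\le u_i/8$, except with probability $2N^{-6}$. Hence $\mathbb P(F)\le4mN^{-6}$. Moreover, $\mathbb E\|\zeta\|_2^2=8\sum_i\varsigma_i^2/n_i(u)\le m$. By the Cauchy–Schwarz inequality, the last term in the display is at most $4SHmN^{-3}\le1/N$. ∎
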